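\documentclass[12pt, parskip=full]{scrartcl}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\setkomafont{sectioning}{\normalfont\normalcolor\bfseries}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PS}{\mathcal{P}(\mathcal{S})}
\DeclareMathOperator{\SMFE}{SMFE}

\title{A Direct Proof that Stationary Equilibria of Mean Field Games with Finite State and Action Space are Generically Essential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An equilibrium is essential if all nearby games have a nearby equilibrium.
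We consider discounted mean field games in continuous time with finitely many states and actions, Lipschitz transition rates and continuous rewards, under the uniform metric.
The main theorem of \citet{NeumannEssential} states that the games whose stationary equilibria are all essential form a residual and dense set.
We give a short direct proof.
Residuality follows in a few lines from the Bellman inequalities.
For density, the original argument assumes that the space of games is complete, which it is not.
We close this gap by showing that almost every perturbation of a polynomial game with positive rates, within an explicit finite-dimensional family, has only essential equilibria.
\end{abstract}

\textbf{Keywords:} mean field game, stationary equilibrium, essential equilibrium, genericity

\textbf{JEL Classifications:} C62, C72, C73

\section{Introduction}

In a mean field game, a model due to \citet{Lasry} and \citet{Huang}, each member of a continuum of players controls an individual state and reacts to the distribution of the others' states.
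For continuous time and finitely many states and actions, dynamic equilibria were studied by \citet{Doncel} and stationary equilibria by \citet{NeumannComputation}.

Transition rates and rewards are rarely known exactly, so one would like equilibria to survive small changes of the model.
Equilibria with this property are called essential.
The concept goes back to \citet{FortEssential} for fixed points and to \citet{Wu} for normal form games.
\citet{NeumannEssential} carried it over to stationary equilibria of discounted finite mean field games with Lipschitz rates and continuous rewards.
Theorem 3.1 of that paper states that the games having only essential equilibria are residual and dense for the uniform metric.

The proof given there is the only one we know.
It derives upper semicontinuity of the equilibrium correspondence from the description of optimal strategies in \citet{NeumannComputation}, identifies the essential games with the points of Hausdorff continuity, and applies the theorems of \citet{FortSemi} and Baire.
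The last step has a gap, since uniform limits of Lipschitz functions need not be Lipschitz.
In fact the space of games is meagre in itself, so residuality does not even imply that one essential game exists (Remark \ref{Remark:Baire}).

This paper proves both assertions of the theorem, in the original space and metric, without using any earlier result on mean field games.
For residuality we write down the non-essential games as a countable union of closed nowhere dense sets.
Together with the Bellman inequalities, this single step gives all that the earlier proof establishes.
It needs no analysis of supports, no Hausdorff metric, no existence theorem and no appeal to Fort's theorem.
For density we add constants to the rates and rewards and solve the equilibrium conditions for these constants.
This gives an explicit map between spaces of equal dimension, to which the theorems of Sard and Brouwer apply.

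The techniques have well-known sources.
The residuality step is the countable base argument that underlies Fort's theorem.
Sard's theorem was applied to finite games by \citet{Harsanyi} and to stochastic games by \citet{Haller} and \citet{Doraszelski}.
The last paper, which shows that Markov perfect equilibria of almost all finite stochastic games are essential, is the closest precedent for our density argument.
The idea of Euclidean coordinates on the equilibrium graph is that of \citet{Kohlberg}; see also \citet{Govindan}.
Storing two complementary variables as the positive and negative part of one number is a device of \citet{Kojima}, and complementary slackness is used for mean field games by \citet{Guo}.
What we add is a perturbation of the rates and a scaling under which the stationarity equation fits into these coordinates.

Section \ref{Section:Model} sets out the model and the Bellman inequalities.
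Section \ref{Section:Generic} contains the proof of the theorem and recovers the essentiality of unique equilibria.
Section \ref{Section:Further} gives a short proof of Neumann's criterion for deterministic equilibria.

\section{Stationary Equilibria and the Bellman Inequalities}
\label{Section:Model}

We work in the model of \citet{NeumannEssential}.
Fix states $\mathcal{S}=\{1,\ldots,S\}$ with $S>1$, actions $\mathcal{A}=\{1,\ldots,A\}$ and a discount rate $\beta\in(0,1)$, and write $\mathcal{P}(\cdot)$ for the probability simplex.
A \textit{game} $g=(Q,r)$ consists of Lipschitz functions $Q_{ija}:\PS\to\R$ and continuous functions $r_{ia}:\PS\to\R$, for $i,j\in\mathcal{S}$ and $a\in\mathcal{A}$, such that $Q_{ija}\ge0$ for $j\neq i$ and $\sum_j Q_{ija}=0$.
We call the $r_{ia}$ the \textit{rewards} and the $Q_{ija}$ with $j\neq i$ the \textit{rates}.
Whenever we change the rates, the diagonal entries are adjusted so that the rows still sum to zero.
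The set $\G$ of games carries the metric
\[
d(g,g')=\max_{i,j,a,m}|Q_{ija}(m)-Q'_{ija}(m)|+\max_{i,a,m}|r_{ia}(m)-r'_{ia}(m)|.
\]

A \textit{strategy} is a measurable map $\sigma:[0,\infty)\to\mathcal{P}(\mathcal{A})^S$, and it is \textit{stationary} if it is constant.
Suppose that the population distribution is constantly $m\in\PS$.
For a player with initial distribution $x_0$ and strategy $\sigma$, the law $p(t)$ of the state is the absolutely continuous solution of the forward equation
\[
\dot p_j(t)=\sum_{i,a}p_i(t)\sigma_{ia}(t)Q_{ija}(m),\qquad p(0)=x_0,
\]
and the expected discounted reward is
\[
V_{x_0}(\sigma,m)=\int_0^\infty e^{-\beta t}\sum_{i,a}p_i(t)\sigma_{ia}(t)r_{ia}(m)\,\mathrm{d}t.
\]
A strategy is \textit{optimal given $m$} if, for every $x_0$, it maximizes $V_{x_0}(\cdot,m)$ over all strategies.
For stationary $\pi$ put $Q^\pi_{ij}=\sum_a\pi_{ia}Q_{ija}$ and $r^\pi_i=\sum_a\pi_{ia}r_{ia}$.
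On the compact set $E=\PS\times\mathcal{P}(\mathcal{A})^S$ we use the maximum norm.

\begin{definition}
A pair $(m,\pi)\in E$ is a \textit{(stationary mean field) equilibrium} of $g$ if $m^TQ^\pi(m)=0$ and $\pi$ is optimal given $m$.
The set of these pairs is denoted by $\SMFE(g)$.
\end{definition}

\begin{definition}
An equilibrium $(m,\pi)$ of $g$ is \textit{essential} if, for each $\epsilon>0$, all games in some neighbourhood of $g$ have an equilibrium at distance less than $\epsilon$ from $(m,\pi)$.
A game is \textit{essential} if each of its equilibria is.
\end{definition}

Given $g$ and $m$, define the \textit{slack} $s\in\R^{S\times A}$ of a vector $v\in\R^S$ by
\[
s_{ia}=\beta v_i-r_{ia}(m)-\sum_{j}Q_{ija}(m)v_j.
\]
For stationary $\pi$ the matrix $\beta I-Q^\pi(m)$ is strictly diagonally dominant, hence invertible.
Thus $v^\pi=(\beta I-Q^\pi(m))^{-1}r^\pi(m)$ and its slack are continuous functions of $(g,m,\pi)\in\G\times E$.
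By construction, the slack of $v^\pi$ satisfies
\begin{equation}
\label{eq:average}
\sum_a\pi_{ia}s_{ia}=0\quad\text{for all } i.
\end{equation}
The next lemma is the usual verification argument of dynamic programming.

\begin{lemma}
\label{Lemma:Bellman}
For $g\in\G$ and $(m,\pi)\in E$ the following are equivalent:
\begin{itemize}
\item[(a)] $\pi$ is optimal given $m$;
\item[(b)] the slack of $v^\pi$ is non-negative;
\item[(c)] some $v\in\R^S$ has a slack $s\ge0$ with $\pi_{ia}s_{ia}=0$ for all $i,a$.
\end{itemize}
\end{lemma}

\begin{proof}
For any $v$ with slack $s$ and any strategy $\sigma$, integrating the derivative of $e^{-\beta t}p(t)^Tv$ over $[0,\infty)$ gives
\begin{equation}
\label{eq:verification}
V_{x_0}(\sigma,m)=x_0^Tv-\int_0^\infty e^{-\beta t}\sum_{i,a}p_i(t)\sigma_{ia}(t)s_{ia}\,\mathrm{d}t.
\end{equation}
Hence (c) implies (a).
By \eqref{eq:average}, (b) implies (c).
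Finally, suppose that the slack of $v^\pi$ has an entry $s_{ia}<0$, and start in state $i$.
By \eqref{eq:average} and \eqref{eq:verification}, $\pi$ earns $v^\pi_i$, whereas playing $a$ in state $i$ and $\pi$ elsewhere earns $v^\pi_i-s_{ia}\int_0^\infty e^{-\beta t}p_i(t)\,\mathrm{d}t>v^\pi_i$.
So (a) implies (b).
\end{proof}

\section{Generic Games are Essential}
\label{Section:Generic}

We now prove Theorem 3.1 of \citet{NeumannEssential}.
Step 1 uses only Lemma \ref{Lemma:Bellman}.
For density we also use the Weierstrass approximation theorem and two textbook facts.
\begin{itemize}
\item Let $U\subseteq\R^n$ be open and $\Phi:U\to\R^n$. If $\Phi$ is locally Lipschitz, it maps Lebesgue null sets to null sets \citep[Lemma 7.25]{Rudin}. If $\Phi$ is smooth, it maps $\{\det D\Phi=0\}$ to a null set \citep{Sard}.
\item A continuous map of a closed Euclidean ball into itself has a fixed point (Brouwer's theorem).
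\end{itemize}

\begin{theorem}
\label{Theorem:Generic}
The essential games form a countable intersection of open dense subsets of $\G$, and thus a residual set. They are also dense in $\G$.
\end{theorem}

\begin{proof}
\textit{Step 1: The essential games are residual.}

By Lemma \ref{Lemma:Bellman}(b), the graph of $\SMFE$ is closed in $\G\times E$.
So for compact $K\subseteq E$ the set $F(K)$ of games with an equilibrium in $K$ is closed.
Let $K_{q,\rho}$ be the closed ball in $E$ with centre $q$ and radius $\rho$.
For rational points $q\in E$ and rational $\rho>0$ put
\[
M_{q,\rho}=F(K_{q,\rho})\setminus\operatorname{int}F(K_{q,2\rho}).
\]
This set is closed.
It has no interior points, since it lies in $F(K_{q,2\rho})$ and misses the interior of that set.
It remains to see that the union of these countably many sets consists exactly of the non-essential games.

An essential game lies in no $M_{q,\rho}$: take $\epsilon=\rho$ in the definition.
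Conversely, let $g$ lie in no $M_{q,\rho}$.
Given $(m,\pi)\in\SMFE(g)$ and $\epsilon>0$, choose rational $\rho<\epsilon/3$ and $q$ with $(m,\pi)\in K_{q,\rho}$.
Then $g\in\operatorname{int}F(K_{q,2\rho})$, so all games near $g$ have an equilibrium within $3\rho<\epsilon$ of $(m,\pi)$.

\textit{Step 2: The equilibrium conditions can be solved for a perturbation.}

For $g\in\G$ and $y=(c,b)\in Y:=(0,\infty)^S\times\R^{S\times A}$, let $g+y$ be the game with rates $Q_{ija}+c_j$ $(j\neq i)$ and rewards $r_{ia}+b_{ia}$.
By Lemma \ref{Lemma:Bellman}(c), $(m,\pi)\in E$ is an equilibrium of $g+y$ if and only if there are $\lambda>0$, $v\in\R^S$ and $s\ge0$ such that, for all $i,j,a$, we have $\pi_{ia}s_{ia}=0$ and
\begin{align}
c_j&=\lambda m_j-\sum_i m_iQ^\pi_{ij}(m),\label{eq:c}\\
b_{ia}&=\beta v_i-r_{ia}(m)-\sum_{j\neq i}\bigl(Q_{ija}(m)+c_j\bigr)(v_j-v_i)-s_{ia}.\label{eq:b}
\end{align}
Indeed, summing \eqref{eq:c} over $j$ forces $\lambda=\sum_jc_j$, and with this value \eqref{eq:c} is the stationarity equation of $g+y$.
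Equation \eqref{eq:b} says that $s$ is the slack of $v$ in $g+y$.
Note that \eqref{eq:c} also forces $m_j>0$, because its right-hand side is non-positive when $m_j=0$.

We store $(\lambda,m,\pi,s)$ in the single matrix
\[
z_{ia}=\lambda m_i\pi_{ia}-s_{ia}.
\]
The tuples with $\lambda>0$, $(m,\pi)\in E$, all $m_i>0$, $s\ge0$ and all $\pi_{ia}s_{ia}=0$ correspond in this way bijectively to the open set $Z\subseteq\R^{S\times A}$ of matrices with a positive entry in each row.
With $z^\pm=\max\{\pm z,0\}$, the inverse is
\[
\lambda=\sum_{i,a}z_{ia}^+,\qquad m_i=\frac1\lambda\sum_az_{ia}^+,\qquad \pi_{ia}=\frac{z_{ia}^+}{\lambda m_i},\qquad s_{ia}=z_{ia}^-.
\]
Let $n=S+SA$ and $U=\R^S\times Z\subseteq\R^n$.
For $(v,z)\in U$ put $\psi(v,z)=(m,\pi)$ and $\Phi_g(v,z)=(c,b)$, where $c$ is computed from \eqref{eq:c} and then $b$ from \eqref{eq:b}.
The maps $\psi:U\to E$ and $\Phi_g:U\to\R^n$ are continuous, and we have shown that
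\begin{equation}
\label{eq:fibre}
\SMFE(g+y)=\psi\bigl(\Phi_g^{-1}(y)\bigr)\quad\text{for all } g\in\G,\ y\in Y.
\end{equation}
Moreover, $\Phi_g(v,z)$ is affine in $(Q(m),r(m))$ with coefficients continuous in $(v,z)$.
Hence $\Phi_h\to\Phi_g$ uniformly on compact subsets of $U$ as $h\to g$ in $\G$.

\textit{Step 3: The essential games are dense.}

Let $g$ have polynomial rewards and strictly positive polynomial rates.
Such games are dense in $\G$: add a small positive constant to the rates of any game and apply the Weierstrass theorem.
Since $g+y\to g$ as $y\to0$, it suffices to show that $g+y$ is essential for almost every $y\in Y$.

The map $\Phi_g$ is a rational function of $(v,z^+,z^-)$ with non-vanishing denominators.
So it is locally Lipschitz on $U$ and smooth off the hyperplanes $\{z_{ia}=0\}$.
The points of $U$ on these hyperplanes have a null image, and by Sard's theorem so do the critical points off them.
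Thus, for almost every $y\in Y$, the map $\Phi_g$ has an invertible derivative at each point of $\Phi_g^{-1}(y)$.

Fix such a $y$, an equilibrium of $g+y$ and $\epsilon>0$.
By \eqref{eq:fibre} the equilibrium equals $\psi(u)$ for some $u$ with $\Phi_g(u)=y$.
For $h\in\G$ and $x\in U$ put
\[
T_h(x)=x-D\Phi_g(u)^{-1}\bigl(\Phi_h(x)-y\bigr).
\]
Then $T_g(u)=u$ and $DT_g(u)=0$.
So there is a closed ball $B\subseteq U$ around $u$ which $T_g$ maps into the concentric ball of half the radius, and on which $\|\psi-\psi(u)\|<\epsilon$.
For all $h$ near $g$, uniform convergence gives $T_h(B)\subseteq B$, so $T_h$ has a fixed point $x\in B$ by Brouwer's theorem.
This means $\Phi_h(x)=y$.
By \eqref{eq:fibre}, $\psi(x)$ is an equilibrium of $h+y$, and it lies within $\epsilon$ of $\psi(u)$.
Finally, as the rates of $g$ are bounded away from zero, every game $g'$ near $g+y$ has the form $h+y$ with $h\in\G$ and $d(h,g)=d(g',g+y)$.
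Hence $\psi(u)$ is essential.
\end{proof}

\begin{remark}
\label{Remark:Baire}
Lemma \ref{Lemma:Bellman} and Step 1 hold verbatim for merely continuous rates.
That larger space of games is complete, so there Step 1 and Baire's theorem are the whole proof.
In $\G$ this shortcut is not available, contrary to Remark 2.1 of \citet{NeumannEssential}.
For $L=1,2,\ldots$ let $\G_L$ be the closed set of games for which $Q_{121}$ has Lipschitz constant at most $L$.
Adding $\min\{\eta,3Lm_1\}$ to this rate, with $\eta>0$, moves a game in $\G_L$ by at most $\eta$ and makes the Lipschitz constant at least $2L$.
So each $\G_L$ is nowhere dense, while $\G=\bigcup_L\G_L$.
Therefore $\G$ is not complete, and even the empty set is residual in it.
This is why Steps 2 and 3 are included.
\end{remark}

Step 1 also yields Corollary 3.2 of \citet{NeumannEssential}.
Here, and only here, we use that every game in $\G$ has an equilibrium \citep[Theorem 4.1]{NeumannComputation}.

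\begin{corollary}
A game $g\in\G$ with exactly one equilibrium is essential.
\end{corollary}

\begin{proof}
Let $K$ consist of the points of $E$ at distance at least $\epsilon$ from the equilibrium.
The complement of $F(K)$ is a neighbourhood of $g$.
Each game in it has an equilibrium, which must lie outside $K$.
\end{proof}

\section{A Criterion for Deterministic Stationary Equilibria}
\label{Section:Further}

Lemma \ref{Lemma:Bellman} also shortens the proof of Theorem 4.6 of \citet{NeumannEssential}, which was based on perturbation bounds for linear systems.
A stationary strategy $\pi$ is \textit{deterministic} if all $\pi_{ia}\in\{0,1\}$.
A solution $m\in\PS$ of $m^TQ^\pi(m)=0$ is an \textit{essential stationary point} of $Q^\pi$ if, for each $\epsilon>0$, every Lipschitz generator-valued map $R$ that is uniformly close enough to $Q^\pi$ admits some $m'\in\PS$ with $(m')^TR(m')=0$ and $\|m'-m\|<\epsilon$.

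\begin{theorem}
Let $(m,\pi)$ be an equilibrium of $g=(Q,r)\in\G$.
Suppose that $\pi$ is deterministic, that no other deterministic stationary strategy is optimal given $m$, and that $m$ is an essential stationary point of $Q^\pi$.
Then $(m,\pi)$ is essential.
\end{theorem}

\begin{proof}
Let $s(g',m')$ be the slack of $v^\pi$, both computed in the game $g'=(Q',r')$ at $m'$.
By \eqref{eq:average}, $s_{ia}(g',m')=0$ whenever $\pi_{ia}=1$.
If $\pi_{ia}=0$, then $s_{ia}(g,m)>0$.
Indeed, $s(g,m)\ge0$ by Lemma \ref{Lemma:Bellman}(b), and if this entry vanished, switching to $a$ in state $i$ would give a second optimal deterministic strategy by Lemma \ref{Lemma:Bellman}(c).
By continuity, for all small $\epsilon>0$ we have $s(g',m')\ge0$ whenever $d(g',g)<\epsilon$ and $\|m'-m\|<\epsilon$, so that $\pi$ is optimal given $m'$ in $g'$.
For $g'$ close enough to $g$, one such $m'$ solves $(m')^T(Q')^\pi(m')=0$.
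Then $(m',\pi)\in\SMFE(g')$.
\end{proof}

\end{document}
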